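# Stability threshold of the KdV–KdV system under weak boundary feedback: the role of the length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the KdV–KdV Boussinesq system on an interval of noncritical length $L$, with a dissipative boundary feedback of size $\varepsilon$ that may contain a delayed term. The known explicit condition for decay requires data of size $O(\varepsilon)$. We ask whether this is the true order as $\varepsilon\to0$. For all but countably many lengths it is not. For almost every $L$, all data of size $c\sqrt\varepsilon$ decay exponentially, uniformly over a class of time-varying delays. On the other hand, for a dense set of lengths, with a constant delay or none and $\varepsilon$ small, there is a solution whose size remains comparable to $\varepsilon$ for all time. It is sustained by an explosive three-wave resonance, which we construct from near-solutions of Fermat's cubic equation.

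## 1. Introduction

Boundary stabilization of the KdV–KdV system of Bona, Chen and Saut [2] goes back to Pazoto and Rosier [14]. For a single Neumann feedback, Capistrano-Filho, Pazoto and Rosier [5] proved local exponential stability at every noncritical length. A time-varying delay was added in [3]. Capistrano-Filho, Chentouf, Gonzalez Martinez and Muñoz [4] recently treated the nonlinear delayed problem for $L<\sqrt3\pi$ and gave an explicit radius of attraction, to our knowledge the only one available. Their proof absorbs a cubic term of the energy balance into the dissipation, so their radius is at most proportional to the gains.

This note asks whether that proportionality belongs to the system or to the method. The answer depends on the arithmetic of $L$.

The question is modelled on the threshold problem for shear flows [1]. A different degenerate limit, that of the KdV equation near a critical length, is studied in [12], and Diophantine conditions occur in the well-posedness theory of periodic coupled KdV systems [13]. Our analytic tools are normal forms [17] and resonant averaging (see [8]). Explosive triads are classical in plasma physics [6]. On the arithmetic side we adapt Jarník's lattice point argument [9], Lehmer's use of Pell equations on a cubic surface [11], and an idea of Pisot [15]. For near-solutions of Fermat's cubic in general, see [7].

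### 1.1. Setting

For $0<\varepsilon\le1$, consider the system of [4] with gains $\varepsilon\alpha$ and $\varepsilon\beta$:
$$
\begin{cases}
\eta_t+\omega_x+\omega_{xxx}+(\eta\omega)_x=0,\qquad \omega_t+\eta_x+\eta_{xxx}+\omega\omega_x=0,\\
\eta(t,0)=\eta(t,L)=\eta_x(t,0)=\omega(t,0)=\omega(t,L)=0,\\
\omega_x(t,L)=g(t):=\varepsilon\,(\beta b(t)-\alpha a(t)).
\end{cases}\tag{1.1}
$$
Here $a(t)=\eta_x(t,L)$ and $b(t)=a(t-\tau(t))$. If $\beta=0$, we set $b=0$. As in [4], we assume
$$
\tau\in W^{2,\infty}_{\rm loc},\quad 0<\tau_*\le\tau\le M,\quad \dot\tau\le d,\quad 0\le d<1,\quad (2\alpha-|\beta|)(1-d)>|\beta|.\tag{1.2}
$$
For a constant delay one may take $d=0$, and the last condition becomes $\alpha>|\beta|$.

Write $U=(\eta,\omega)$, and let $\|\cdot\|$ be the $L^2(0,L)$ norm. The data are $U(0)\in L^2(0,L)^2$ and the history $a\in L^2(-\tau(0),0)$. The energy is
$$
E=\tfrac12\|U\|^2+E_{\rm d},\qquad E_{\rm d}(t)=\frac{\varepsilon|\beta|}{2}\int_{t-\tau(t)}^t a(s)^2\,ds .
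$$
Let $\rho(L,\varepsilon)$ be the supremum of the numbers $r$ such that every solution with $E(0)<r^2$ is global and has $E(t)\to0$. The radius in [4, Theorem 1.3] is bounded by a multiple of a parameter $\mu_1$, and admissibility there forces $\mu_1L<2\varepsilon\alpha$. That result therefore gives at best $\rho\ge c\varepsilon$.

We exclude the critical lengths
$$
\mathcal N=\Big\{2\pi\sqrt{(k^2+kl+l^2)/3}:\ k,l\ge1\Big\}.
$$
For $L\notin\mathcal N$, the linearized system with $g=0$ has simple frequencies $0<\lambda_1<\lambda_2<\cdots$ (Section 2).

**Definition 1.1.** A length $L\notin\mathcal N$ is *resonant* if $\lambda_j+\lambda_k=\lambda_l$ for some $j,k,l\ge1$.

### 1.2. Main results

**Theorem 1.2 (Decay beyond the linear threshold).** *Assume (1.2) and $L\notin\mathcal N$. There are $c>0$ and radii $r_\varepsilon\ge c\varepsilon$, determined by $L,\alpha,\beta,d,M$, such that every solution with $E(0)<r_\varepsilon^2$ is global and satisfies*
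$$E(t)\le3E(0)e^{-c\varepsilon t}.\tag{1.3}$$
*They can be chosen with the following properties.*

*(a) If $L$ is not resonant, then $r_\varepsilon/\varepsilon\to\infty$ as $\varepsilon\to0$. Only countably many lengths are resonant.*

*(b) For almost every $L$, one has $r_\varepsilon\ge c\sqrt\varepsilon$ for all $\varepsilon\in(0,1]$.*

**Theorem 1.3 (Solutions that never decay).** *There is a set $\mathcal X$ of resonant lengths, dense in $(0,\infty)$, with the following property. Let $L_0\in\mathcal X$, let $\alpha>|\beta|$, and let $\tau>0$ be constant. Then there are $c,C,\varepsilon_0>0$ such that, whenever $\varepsilon<\varepsilon_0$ and $|L-L_0|\le\varepsilon^2$, system (1.1) has a global solution with*
$$c\varepsilon^2\le E(t)\le C\varepsilon^2\qquad\text{for all }t\ge0 .$$

**Corollary 1.4.** *Let $\alpha>|\beta|$ and let $\tau$ be constant. The noncritical lengths for which $\rho(L,\varepsilon)\asymp\varepsilon$ as $\varepsilon\to0$ form a countable dense set. For almost every $L$, $\rho(L,\varepsilon)\ge c_L\sqrt\varepsilon$. For a residual set of $L$,*
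$$\liminf_{\varepsilon\to0}\varepsilon^{-p}\rho(L,\varepsilon)=0\qquad\text{for every }p<1 .$$

All three statements include the undelayed feedback of [5]. Theorem 1.3 also shows that the smallness assumption cannot in general be dropped from the decay result of [4].

Section 2 describes the undamped spectrum. Section 3 builds a Lyapunov functional with constants independent of $\varepsilon$, and Section 4 studies the three-wave interactions. The theorems are proved in Sections 5 and 6, and Section 7 contains final comments.

## 2. The undamped operator

Fix a compact interval $J\subset(0,\infty)\setminus\mathcal N$. Unless stated otherwise, constants are uniform in $L\in J$ and $\varepsilon\in(0,1]$. Let
$$
A(\eta,\omega)=-(\omega'+\omega''',\ \eta'+\eta'''),\qquad D(A)=\{U\in(H^3\cap H_0^1)^2:\ \eta'(0)=\omega'(L)=0\}.
$$
By [5, Proposition 2.1 and (2.4)], $A$ is skew-adjoint and $[(L^2)^2,D(A)]_{1/3}=(H^1_0)^2$. Its resolvent is compact.

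The eigenspace of $i\lambda$ is spanned by functions $(p,iq)$ with $p,q$ real, and $\varphi=p+iq$ solves
$$
\varphi'''+\varphi'=-i\lambda\varphi,\qquad \varphi(0)=\varphi(L)=0,\qquad \operatorname{Re}\varphi'(0)=\operatorname{Im}\varphi'(L)=0.\tag{2.1}
$$
Multiplying by $\bar\varphi$ gives $|\varphi'(0)|=|\varphi'(L)|$. For $L\notin\mathcal N$, no nonzero solution of this differential equation vanishes with its derivative at both ends [16, Lemma 3.5]. Hence $p'(L)\ne0$, and the eigenvalues are simple. They are also nonzero, since for $\lambda=0$ the functions $p$ and $iq$ would solve (2.1) separately and both would vanish.

Let $e_k=(p_k,iq_k)$, $k\in\mathbb Z\setminus\{0\}$, be the orthonormal eigenfunctions, chosen continuously in $L$, with $e_{-k}=\bar e_k$ and $\lambda_{-k}=-\lambda_k$. Put
$$
\varphi_k=p_k+iq_k,\qquad a_k=p_k'(L),\qquad u_k=\langle U,e_k\rangle,\qquad \gamma=(6L/\pi)^2,\qquad \chi=6\sqrt3/\pi .
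$$

**Lemma 2.1.** *There is an integer $m_0\equiv1\pmod 6$ such that, for large $k$ and $m=6k+m_0$,*
$$
\gamma^{3/2}\lambda_k=m^3-\gamma(m-\chi)+O(m^{-2}),\qquad \partial_\gamma(\gamma^{3/2}\lambda_k)=-m+O(1).\tag{2.2}
$$
*For all $k$, we have $\varphi_k=C_ke^{i\xi_kx}+r_k$, where $|C_k|\lesssim1$, $\xi_k=\pi k/L+O(1)$, and*
$$
|r_k^{(j)}(x)|\lesssim|k|^j\big(e^{-c|k|x}+e^{-c|k|(L-x)}\big),\qquad j=0,1,2.\tag{2.3}
$$
*Moreover, $|a_k|\asymp|k|$, and $\|U_x\|^2\asymp\sum k^2|u_k|^2$ on $(H_0^1)^2$.*

We call $m$ the *label* of the modes $\pm k$.

*Proof.* Rescale to $(0,1)$. The equation becomes $\varphi'''+\ell\varphi'=-i\nu\varphi$, with $\ell=L^2$ and $\nu=L^3\lambda$. Suppose that $\nu=\xi^3-\ell\xi$, with $\xi$ real and $\sigma=(3\xi^2/4-\ell)^{1/2}>0$. The solutions vanishing at both ends are the multiples of
$$
f(x)=e^{i\xi x}-e^{-i\xi x/2}\,\frac{\sinh\sigma(1-x)+e^{3i\xi/2}\sinh\sigma x}{\sinh\sigma}.\tag{2.4}
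$$
This function satisfies
$$f(1-x)=e^{i\xi}\overline{f(x)},\qquad f'(0)=\frac{3i\xi}2+\sigma\,\frac{\cosh\sigma-e^{3i\xi/2}}{\sinh\sigma}.$$
Let $\vartheta=\arg f'(0)\in(-\pi/2,\pi/2)$. The two remaining boundary conditions say that $\varphi$ is a real multiple of $ie^{-i\vartheta}f$, which we take positive, and that
$$
\xi-2\vartheta=\pi(j-\tfrac12)\quad\text{for some }j\in\mathbb Z.\tag{2.5}
$$
In that case
$$\varphi(1-x)=i(-1)^j\,\overline{\varphi(x)}.\tag{2.6}$$

As $\xi\to+\infty$,
$$\vartheta=\frac\pi3+\frac{\ell}{2\sqrt3\,\xi^2}+O(\xi^{-4}),\qquad |\partial_\xi\vartheta|+|\partial_\ell\vartheta|=O(\xi^{-2}).$$
Thus (2.5) has exactly one root for each large $j$. With $m=6j+1$, it satisfies
$$\xi=\frac{\pi m}6+\frac{\ell}{\sqrt3}\Big(\frac{\pi m}6\Big)^{-2}+O(m^{-4}),\qquad \partial_\ell\xi=O(m^{-2}).$$
This gives (2.2), and $m_0$ is constant on $J$ by continuity. Formula (2.4) gives (2.3) and $|a_k|\asymp|k|$ for large $|k|$. For the finitely many other modes, take $C_k=0$ and recall that $a_k\ne0$. The norm equivalence follows from the interpolation identity above. ∎

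**Lemma 2.2.** *The set of resonant lengths is countable.*

*Proof.* After multiplication by $i$, the rescaled operators form a self-adjoint analytic family in $\ell\in\mathbb R$, with fixed domain and compact resolvent. By Rellich's theorem [10, Theorem VII.3.9], their eigenvalues are given by countably many functions $\nu(\ell)$ analytic on $\mathbb R$.

For $\ell<0$, every real $\nu$ equals $\xi^3-\ell\xi$ for a unique real $\xi$, and $\sigma>0$. So (2.5) holds along each branch, with $j$ constant by continuity. As $\ell\to-\infty$, $\xi$ stays bounded and $\vartheta\to0$. Hence $\nu/|\ell|$ tends to an odd multiple of $\pi/2$. A sum of three odd integers is nonzero, so no sum of three branches vanishes identically. Each such sum therefore has countably many zeros. ∎

## 3. Estimates with constants uniform in the gain

We use the following results of [4, Proposition 3.1, Theorem 4.2, Lemma 5.1; Remark 1.4 for $\beta=0$], which hold for every $L$. System (1.1) has a unique maximal mild solution, with $U\in C_tL^2\cap L^2_{t,\rm loc}H_0^1$ and $a,b\in L^2_{\rm loc}$. It depends continuously on the data on compact time intervals, and it is global if $E$ stays bounded. Set
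$$
\mathcal Q(U)=-\frac12\int_0^L\omega_x\eta^2,\qquad V_1=\int_0^Lx\eta\omega,\qquad V_2=\frac{\varepsilon|\beta|}2\int_{t-\tau(t)}^t\Big(1-\frac{t-s}{\tau(t)}\Big)a(s)^2ds .
$$
Then, for almost every $t$,
$$
\begin{aligned}
E'&\le-c\varepsilon(a^2+b^2)+\mathcal Q(U),\\
V_1'&=\tfrac12\|U\|^2-\tfrac32\|U_x\|^2+\tfrac L2(a^2+g^2)+\textstyle\int\eta\omega^2,\\
V_2'&\le\tfrac12\varepsilon|\beta|a^2-\tfrac{1-d}{M}E_{\rm d}.
\end{aligned}\tag{3.1}
$$
Interpolation and Poincaré's inequality give
$$|\mathcal Q(U)|\lesssim\|U\|^{3/2}\|U_x\|^{3/2}\lesssim\|U\|\,\|U_x\|^2.\tag{3.2}$$

Let $\mathcal F(U)=((\eta\omega)_x,\omega\omega_x)$. For $\psi\in(H^3\cap H_0^1)^2$ with $\psi_1'(0)=0$, and with $A$ applied as a differential expression,
$$
\frac d{dt}\langle U,\psi\rangle=-\langle U,A\psi\rangle+g\,\overline{\psi_1'(L)}+a\,\overline{\psi_2'(L)}-\langle\mathcal F(U),\psi\rangle .
$$
This follows by integration by parts and the approximation argument of [4, Proposition 3.1]. In particular,
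$$
u_k'=i\lambda_ku_k+a_kg-\langle\mathcal F(U),e_k\rangle,\qquad |u_k'-i\lambda_ku_k|\lesssim|k|\,(|g|+\|U\|^2).\tag{3.3}
$$

Fix such a $\psi$ with $\psi_1=0$ and $\psi_2'(L)=1$. Integration by parts gives $\langle(A-i\lambda_k)\psi,e_k\rangle=a_k$. By the Fredholm alternative, there is $\psi^k\in\psi+D(A)$ with $(A-i\lambda_k)\psi^k=a_ke_k$. Then $w_k=\langle U,\psi^k\rangle$ satisfies
$$
w_k'=i\lambda_kw_k+a-a_ku_k+O_k(|g|+\|U\|^2).\tag{3.4}
$$

**Proposition 3.1.** *There are $c,r_0>0$ and a quadratic functional $V$ with $\frac34E\le V\le\frac54E$ such that, as long as $\|U\|\le r_0$,*
$$
V'\le-c\varepsilon\mathcal D+\mathcal Q(U),\qquad \mathcal D:=\|U_x\|^2+a^2+b^2+E.\tag{3.5}
$$
*Consequently, there is $c'>0$ such that every solution with $E(0)<(c'\varepsilon)^2$ is global and satisfies (1.3).*

*Proof.* Choose $k_0$ so that $\sum_{|k|>k_0}|u_k|^2\le\frac12\|U_x\|^2$, and set
$$V_3=\sum_{|k|\le k_0}a_k^{-1}\operatorname{Re}(w_k\bar u_k).$$
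By (3.3) and (3.4),
$$
V_3'\le-\|U\|^2+\tfrac12\|U_x\|^2+C(|a|+|b|)\|U\|+C\|U\|^3 .
$$
For small $\|U\|$ it follows that $(V_1+V_3)'\le-\frac12\|U_x\|^2+C(a^2+b^2)$. Take $V=E+\mu\varepsilon(V_1+V_3)+\mu V_2$, with $\mu>0$ small and independent of $\varepsilon$. Then (3.1) and Poincaré's inequality give (3.5). The last claim follows from (3.2) by a continuity argument. ∎

## 4. The nonlinear interactions

For a triple $\mathbf k=(k_1,k_2,k_3)$, abbreviate $p_{k_j},q_{k_j},\varphi_{k_j}$ to $p_j,q_j,\varphi_j$. Define
$$
\Omega_{\mathbf k}=\lambda_{k_1}+\lambda_{k_2}+\lambda_{k_3},\qquad Q_{\mathbf k}=\int_0^L(q_1'p_2p_3+p_1q_2'p_3+p_1p_2q_3'),
$$
$$
\Theta(k_1,k_2;k_3)=\int_0^L\big(q_1q_2q_3'-(p_1q_2+p_2q_1)p_3'\big).
$$
For real $U$ with finitely many modes,
$$
\mathcal Q(U)=-\frac i6\sum_{\mathbf k}Q_{\mathbf k}u_{k_1}u_{k_2}u_{k_3},\qquad -\langle\mathcal F(U),e_k\rangle=\frac i2\sum_{j,l}\Theta(j,l;k)\bar u_j\bar u_l.\tag{4.1}
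$$

### 4.1. Size of the coefficients

Order a triple so that $N=|k_1|\ge|k_2|\ge|k_3|=n$, and put $h=|k_1+k_2|$. By (2.2) and simplicity, there is $c_*>0$ with $|\lambda_{k_1}+\lambda_{k_2}|\ge2c_*hN^2$. Let $\mathcal R$ be the set of triples with $h\ne0$ and $|\Omega_{\mathbf k}|<c_*N^2$, together with their permutations.

**Lemma 4.1.** *(a) On $\mathcal R$, the indices $k_2,k_3$ have sign opposite to $k_1$, and*
$$N^2\lesssim n^3,\qquad |k_2|\asymp N,\qquad |Q_{\mathbf k}|\lesssim1 .$$
*If $n$ is large, then also $h\le3n/4$.*

*(b) Off $\mathcal R$, we have $\Omega_{\mathbf k}\ne0$ and*
$$|Q_{\mathbf k}/\Omega_{\mathbf k}|\lesssim\begin{cases}|k_2|N^{-3},&h\ne0,\\ (nN)^{-1},&h=0.\end{cases}$$

*Proof.* By (2.3), $\|q_k'-\xi_kp_k\|_{L^1}\lesssim1$. Hence
$$Q_{\mathbf k}=(\xi_{k_1}+\xi_{k_2}+\xi_{k_3})\int p_1p_2p_3+O(1).$$
If $h\le3n/4$, all four numbers $|k_1\pm k_2\pm k_3|$ are at least $n/4$. Then (2.3) gives $\int p_1p_2p_3=O(1/n)$, so $|Q_{\mathbf k}|\lesssim1$. If $h>3n/4$, then $|Q_{\mathbf k}|\lesssim h$. Integrating $q_1'p_2p_3$ by parts also gives $|Q_{\mathbf k}|\lesssim|k_2|$. Thus $|Q_{\mathbf k}|\lesssim\min\{h,|k_2|\}$ whenever $h\ne0$.

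Suppose that $h\ne0$ and $|\Omega_{\mathbf k}|\ge c_*hN^2$. Then (b) follows, because $\max\{h,|k_2|\}\ge N/2$.

Suppose next that $|\Omega_{\mathbf k}|<c_*hN^2$. Then
$$|\Omega_{\mathbf k}|<\tfrac12|\lambda_{k_1}+\lambda_{k_2}|<\lambda_n .$$
This forces the stated signs and $hN^2\lesssim n^3$. Since $\lambda_{j+1}-\lambda_j\ge(3-o(1))\lambda_n/n$ for $j\ge n$, it also gives $h\le3n/4$ for large $n$. Only finitely many of these triples have $n$ bounded. So all of them satisfy $|Q_{\mathbf k}|\lesssim1$ and $|k_2|\asymp N$. This proves (a), and it proves (b) for those with $|\Omega_{\mathbf k}|\ge c_*N^2$.

Finally, if $h=0$, then $Q_{\mathbf k}=\int p_1^2q_3'$. The function $p_1^2$ is the sum of a constant, an oscillation of frequency $2\xi_N$, and a term of size $O(1/N)$ in $L^1$. The constant does not contribute, and one integration by parts gives $|Q_{\mathbf k}|\lesssim n^2/N$. As $|\Omega_{\mathbf k}|\asymp n^3$, the proof is complete. ∎

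### 4.2. Small divisors

To labels $(X,Y,Z)$ we associate the triple formed by the positive modes labelled $X,Y$ and the negative mode labelled $Z$. Write
$$F=X^3+Y^3-Z^3,\qquad S=X+Y-Z .$$
By Lemma 4.1, up to sign and order, every triple of $\mathcal R$ with $n$ large has this form, with
$$
Y\le X<Z\le X+\tfrac45Y,\qquad Z^2\le CY^3.\tag{4.2}
$$
These conditions do not depend on $L\in J$. They imply $S\asymp Y\asymp n$, and (2.2) gives
$$
\gamma^{3/2}\Omega=F-\gamma(S-\chi)+O(Y^{-2}),\qquad \partial_\gamma(\gamma^{3/2}\Omega)=-S+O(1).\tag{4.3}
$$

**Lemma 4.2.** *For almost every $L\in J$,* $\displaystyle\sum_{\mathbf k\in\mathcal R}\frac1{n|\Omega_{\mathbf k}|}<\infty$.

*Proof.* We first show that, for large $Y_0$ and any real $F_0$, there are $O(Y_0^{11/6})$ triples satisfying (4.2) with
$$Y_0\le Y<2Y_0,\qquad |F-F_0|\le Y_0 .$$
Fix $Z$ and put $\delta=Y_0/Z^2$. The lattice points $(Y,X)$ satisfy $|X-f(Y)|\lesssim\delta$, where $f(Y)=(Z^3+F_0-Y^3)^{1/3}$. On the interval spanned by their abscissas, $f\asymp Z$ and $-f''\asymp\delta$.

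Three of these points in a window of length $w=c\delta^{-1/3}$ span a triangle of area $O(\delta w^3+\delta w)$. For small $c$ this is less than $\frac12$, so all the points in the window are collinear. Since $-f''\asymp\delta$, an affine function can be within $O(\delta)$ of $f$ at only $O(1)$ integers. The total number of triples is therefore
$$\lesssim\sum_{Z\lesssim Y_0^{3/2}}Y_0\,(Y_0/Z^2)^{1/3}\lesssim Y_0^{11/6}.$$

Now let $Y_0$ be dyadic and let $C_1$ be a large constant. If $|F|\ge C_1Y_0$, then $|\Omega|\asymp|F|$. Splitting the range of $F$ into intervals of length $Y_0$, we see that these triples contribute $O(Y_0^{-1/6}\log Y_0)$ to the sum.

For each of the $O(Y_0^{11/6})$ other triples, (4.3) gives $\int_J(n|\Omega|)^{-p}\,dL\lesssim Y_0^{-2p}$, where $p=23/24$. Since $2p>11/6$, the sum of $(n|\Omega|)^{-p}$ over all these triples is finite almost everywhere. As $p<1$, so is the sum of $(n|\Omega|)^{-1}$. Lemma 2.2 handles the finitely many triples with small $n$. ∎

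### 4.3. Explosive triads

In this subsection triples are not ordered by size. Put $\Theta_3=\Theta(k_1,k_2;k_3)$, and define $\Theta_1,\Theta_2$ cyclically.

**Definition 4.3.** A triple with $\Omega_{\mathbf k}=0$ and distinct $|k_j|$ is *explosive* if $\Theta_1,\Theta_2,\Theta_3$ are nonzero and have the same sign. It is *isolated* if every triple with $\Omega=0$ that contains some $\pm k_j$ is a permutation of $\pm\mathbf k$. Let $\mathcal X$ be the set of noncritical lengths that have an isolated explosive triple.

Up to scaling, the real points of $X^3+Y^3=Z^3$ with $X>Y>0$ are parametrized by $\kappa=Z/(X+Y)\in(4^{-1/3},1)$. They satisfy
$$\frac{X-Y}{X+Y}=\sqrt D,\qquad D=\frac{4\kappa^3-1}3 .$$

**Lemma 4.4.** *There is a nonempty open interval $\mathcal I$ of parameters, on which $S>0.6X$, with the following property. Let labels $X,Y,Z\equiv1\pmod{12}$ tend to infinity, with direction converging to the point of parameter $\kappa\in\mathcal I$. Then eventually $\Theta_1,\Theta_2,\Theta_3<0$ for all $L\in J$.*

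*Proof.* Let $\mathcal M_j=\int\varphi_j'\varphi_k\varphi_l$, where $\{j,k,l\}=\{1,2,3\}$. A superscript $(k)$ means that the $k$-th factor is conjugated, that is, the sign of that mode is reversed. Expanding real and imaginary parts gives
$$
4\Theta_j=\operatorname{Im}\big(-3\mathcal M_j+\mathcal M_j^{(k)}+\mathcal M_j^{(l)}-\mathcal M_j^{(j)}\big).\tag{4.4}
$$

*Step 1. The limit of $\mathcal M_j$.* From now on $(X,Y,Z)$ denotes the limiting direction. Let $(\xi_1,\xi_2,\xi_3)=(\pm X,\pm Y,\pm Z)$, $s_j=\operatorname{sgn}\xi_j$ and $\zeta=e^{2\pi i/3}$.

On the left half of the interval, (2.4) is a difference of two exponentials, up to exponentially small terms. After scaling, the exponents of $\sqrt L\,\varphi_j$ tend to $i\xi_j$ and $i\xi_j\zeta^{s_j}$, and its coefficient tends to $e^{i\pi s_j/6}$. Integrate the eight products. No limiting denominator vanishes: either its imaginary part is positive, or it equals $\pm X\pm Y\pm Z\neq0$. With $y_j=\xi_j\zeta^{-s_j}$, the endpoint $0$ contributes in the limit
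$$
\mathcal J_3=-s_1s_2s_3\,e^{i\pi(s_1+s_2+s_3)/6}\sum_{\epsilon\in\{\pm1\}^3}\frac{\epsilon_1\epsilon_2\epsilon_3\,y_3\zeta^{\epsilon_3}}{y_1\zeta^{\epsilon_1}+y_2\zeta^{\epsilon_2}+y_3\zeta^{\epsilon_3}}
$$
to $L^{3/2}\mathcal M_3$. At the midpoint only the purely oscillatory term survives, and it cancels against the same term from the right half. Since the labels are $\equiv1\pmod{12}$, (2.6) reads $\varphi_j(L-x)=is_j\overline{\varphi_j(x)}$. The endpoint $L$ thus contributes $is_1s_2s_3\overline{\mathcal J_3}$. Defining $\mathcal J_1,\mathcal J_2$ in the same way, we obtain
$$
L^{3/2}\operatorname{Im}\mathcal M_j\to\operatorname{Im}\mathcal J_j+s_1s_2s_3\operatorname{Re}\mathcal J_j.\tag{4.5}
$$

*Step 2. A closed form.* Put $D_j=y_j^2-y_j(y_k+y_l)+(y_k+y_l)^2$, $\Sigma=\sum\xi_j^3$ and $y=y_1y_2y_3$. Pairing $\epsilon$ with $-\epsilon$, the sum over $\epsilon$ becomes
$$
i\sqrt3\,y_3\Big(\frac{y_1}{D_1}+\frac{y_2}{D_2}-\frac{y_1+y_2}{D_3}\Big)=\frac{3i\sqrt3\,y\,(\Sigma-3\xi_3^3)}{D_1D_2D_3}.
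$$
Here we used $D_3-D_1=3y_2(y_1-y_3)$, its analogue for $D_2$, and
$$(y_1-y_3)D_2+(y_2-y_3)D_1=\Sigma-3\xi_3^3 .$$
Also $D_1D_2D_3=(\Sigma-3\zeta y)(\Sigma-3\bar\zeta y)$ and $s_je^{i\pi s_j/6}\zeta^{-s_j}=-i$. Therefore
$$
\mathcal J_j=\frac{3\sqrt3\,\xi_1\xi_2\xi_3\,(\Sigma-3\xi_j^3)}{\Sigma^2+3\Sigma y+9y^2}.\tag{4.6}
$$

*Step 3. The signs.* Take $\xi=(X,Y,-Z)$ and $t_j=2\xi_j^3/(3XYZ)$. The curve is then described by $t_1,t_2>0$, $\sum t_j=0$ and $t_1t_2t_3=-8/27$.

By (4.6), $\frac2{3\sqrt3}\mathcal J_j=t_j\zeta^2$. If the sign of $\xi_k$ is reversed, this quantity becomes $(t_j+\frac23t_k)G_k$ for $j\ne k$, and $-\frac13t_kG_k$ for $j=k$, where
$$G_k=-\frac{t_k+\zeta}{1+t_k^3}\quad(k=1,2),\qquad G_3=-\frac1{1-t_3+t_3^2}.$$
Set $g_0=\frac32(\sqrt3-1)$ and $g_k=\operatorname{Re}G_k+\operatorname{Im}G_k$. By (4.4) and (4.5),
$$
\frac{8L^{3/2}}{3\sqrt3}\,\Theta_j\ \to\ t_j\sum_{k=0}^3g_k+\frac23\sum_{k=1}^3t_kg_k-\frac43t_jg_j.\tag{4.7}
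$$
At the point $t=\big(\frac{\sqrt{33}-1}6,\frac13,-\frac{\sqrt{33}+1}6\big)$, we have, to within $10^{-5}$,
$$(g_0,g_1,g_2,g_3)=(1.09808,\,-0.77405,\,-0.67438,\,-0.29519).$$
The three limits in (4.7) are then $-0.031$, $-0.252$ and $-0.053$, to within $10^{-3}$. At the same point, $S/X=0.625\ldots$. A small neighbourhood of this point gives $\mathcal I$. ∎

**Proposition 4.5.** *The set $\mathcal X$ is dense in $(0,\infty)$.*

*Proof.* Since $\mathcal N$ is discrete, it suffices to find a point of $\mathcal X$ in every $J$ with nonempty interior. Write $T=X+Y$.

*Step 1. A Pell family.* Fix $\kappa_0\in\mathcal I$, and shrink $\mathcal I$ around it so that $4\kappa^2|\kappa-\kappa_0|<D$ on $\mathcal I$. Choose large integers $X_0,Y_0,Z_0\equiv1\pmod{12}$ whose direction is close to the point of parameter $\kappa_0$. For $\kappa\in\mathcal I$, set
$$P=Z_0-\kappa T_0,\qquad \gamma_*=\frac{F_0+P^3}{(1-\kappa)T_0}.$$
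The continuous function $\gamma_*/T_0^2$ of $\kappa$ is close to $(\kappa_0-\kappa)^3/(1-\kappa)$. For large $T_0$, the range of $\gamma_*$ therefore contains the interval $\gamma(J)$.

Choose a rational $\kappa\in\mathcal I$ such that $\gamma_*$ is interior to $\gamma(J)$ and $2\kappa-1$ has $13$-adic valuation $1$. This is possible because rationals with the last property are dense. Then $D\equiv2\pmod{13}$ is not a square, so $\mathbb K=\mathbb Q(\sqrt D)$ is a real quadratic field.

On the plane $Z=\kappa T+P$,
$$
\frac{F+P^3}T=\frac34\big[(X-Y)^2-D(T+T_*)^2\big]+\text{const},\qquad T_*=\frac{2\kappa^2P}D,\tag{4.8}
$$
and our choices ensure $T_0+T_*>0$. For any integer $q\ge1$, Pell's equation provides a unit $\theta>1$ of $\mathbb K$, of norm one, with $\theta^j-1\in q\mathbb Z+q\mathbb Z\sqrt D$ for all $j\ge0$. Define points of the plane by
$$
X_j-Y_j+\sqrt D\,(T_j+T_*)=\theta^j\big[X_0-Y_0+\sqrt D\,(T_0+T_*)\big].
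$$
If $q$ is sufficiently divisible, then $X_j,Y_j,Z_j$ are integers $\equiv1\pmod{12}$. Their direction tends to the point of parameter $\kappa$, and
$$T_j=A_0\theta^j-T_*+O(\theta^{-j}),\qquad 0<A_0\in\mathbb K.\tag{4.9}$$
The quantity (4.8) is the same at all these points. Since $S_j=(1-\kappa)T_j-P$, the rational number $r=F_j-\gamma_*S_j$ does not depend on $j$.

*Step 2. Exact resonance.* By (4.3),
$$\gamma^{3/2}\Omega=e-(\gamma-\gamma_*)(S_j-\chi)+O(S_j^{-2}),\qquad e=r+\gamma_*\chi .$$
The number $e$ is transcendental, because $\chi$ is. For large $j$, the intermediate value theorem gives $L_j\in J$ at which $\Omega=0$. There,
$$
(\gamma_j-\gamma_*)(S_j-\chi)=e+O(S_j^{-2}),\tag{4.10}
$$
and the triple is explosive by Lemma 4.4.

*Step 3. A consequence of non-isolation.* We claim that there is a finite set of pairs $(A_1,B_1)\in(\mathbb R\setminus\mathbb K)\times\mathbb R$ with the following property. If $j$ is large and the triple is not isolated at $L_j$, then one of these pairs satisfies
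$$\operatorname{dist}(A_1\theta^j+B_1,\mathbb Z)\lesssim\theta^{-j}.\tag{4.11}$$

Consider a second resonant triple that shares a mode, up to sign, with the first. It belongs to $\mathcal R$, so Lemma 4.1 shows that all its modes tend to infinity with $j$. Its labels $(X',Y',Z')$ satisfy (4.2), and $S'\asymp Y'\lesssim S_j$. With $r'=F'-\gamma_*S'$ and $e'=r'+\gamma_*\chi$, (4.3) gives
$$(\gamma_j-\gamma_*)(S'-\chi)=e'+O(S'^{-2}).$$
By (4.10), $r'$ is bounded. Its denominator is also bounded, so $e'$ takes finitely many values, none of them zero. Hence $S'\asymp S_j$ and
$$S'-\chi=\frac{e'}e\,(S_j-\chi)+O(\theta^{-j}).$$
If $r'\ne r$, then $e'/e=1+(r'-r)/e$ is transcendental. Since $S'$ is an integer, (4.11) follows from (4.9).

If $r'=r$, then $S'=S_j$ and $F'=F_j$. Suppose that $(X',Y',-Z')$ and $(X_j,Y_j,-Z_j)$ had a common entry. The remaining pairs would have the same nonzero sum and the same sum of cubes, so the triples would coincide. Two cases remain.

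- *$Z'\in\{X_j,Y_j\}$.* The inequality $(X'+Y')^3\le4(Z'^3+F_j)$ gives $S_j\le(4^{1/3}-1+o(1))X_j$. This contradicts $S_j>0.6X_j$.

- *$\{X',Y'\}=\{Z_j,W\}$ for some $W$.* Put $H=Z'-W=Z_j-S_j=(2\kappa-1)T_j+2P$. Since $Z'^3-W^3=Z_j^3-F_j$,
$$3(Z'+W)^2=4(Z_j^3-F_j)/H-H^2 .$$
The right side is a fixed rational function of $T_j$. Thus $Z'+W=\varrho T_j+\text{const}+O(1/T_j)$, where
$$3\varrho^2=\frac{4\kappa^3}{2\kappa-1}-(2\kappa-1)^2>0 .$$
The $13$-adic valuations of $\varrho^2$ and $D$ are $-1$ and $0$. So neither $\varrho^2$ nor $\varrho^2/D$ is a rational square, and $\varrho\notin\mathbb K$. Again (4.11) follows.

*Step 4. Conclusion.* Suppose that isolation fails for all large $j$. By the pigeonhole principle, there are one pair $(A_1,B_1)$ and fixed $0<l_1<l_2$ such that, for infinitely many $j$, there are integers
$$n_l=A_1\theta^{j+l}+B_1+O(\theta^{-j}),\qquad l\in\{0,l_1,l_2\}.$$
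Solve the invertible system $n_l=x_+\theta^l+x_0+x_-\theta^{-l}$. By uniqueness, $x_+$ and $x_-$ are conjugate elements of $\mathbb K$, and their denominators are bounded independently of $j$. Moreover,
$$x_+=A_1\theta^j+O(\theta^{-j}),\qquad x_-=O(\theta^{-j}).$$
The numbers $x_+\theta^{-j}$ and their conjugates $x_-\theta^j$ are therefore bounded and have bounded denominators. They lie in a finite subset of $\mathbb K$. But $x_+\theta^{-j}\to A_1\notin\mathbb K$, a contradiction. ∎

## 5. Proof of Theorem 1.2

Proposition 3.1 gives $r_\varepsilon\ge c\varepsilon$, and Lemma 2.2 gives the countability. Let $L$ be nonresonant. For $K\ge1$, define the finite quantity
$$H_K=1+\sum_{\mathbf k\in\mathcal R,\ n\le K}\frac1{n|\Omega_{\mathbf k}|}.$$
Set $B_{\mathbf k}=0$ if $\mathbf k\in\mathcal R$ and $n>K$, and $B_{\mathbf k}=Q_{\mathbf k}/(6\Omega_{\mathbf k})$ otherwise. The functional
$$B(U)=\sum_{\mathbf k}B_{\mathbf k}u_{k_1}u_{k_2}u_{k_3}$$
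is real, since $B_{-\mathbf k}=B_{\mathbf k}$. The constants below do not depend on $K$.

*Step 1. Multilinear bounds.* Let $G(U)=\sum|B_{jkl}|\,|j|\,|u_k|\,|u_l|$. We claim that
$$
|B(U)|\lesssim KH_K\|U\|^3,\qquad G(U)\lesssim H_K\min\{\|U_x\|^2,\ K\|U\|\,\|U_x\|\}.\tag{5.1}
$$

Off $\mathcal R$ we use Lemma 4.1(b). The triples with $h\ne0$ contribute at most $C(\sum|k|^{-2/3}|u_k|)^3\lesssim\|U\|^3$ to $B$. Those with $h=0$ contribute at most $C\|U\|^2\sum|u_k|/|k|\lesssim\|U\|^3$.

For fixed $k,l$, with $\Lambda=\max\{|k|,|l|\}$, the part of $\sum_j|j||B_{jkl}|$ off $\mathcal R$ with $h\ne0$ is
$$\lesssim\sum_{|j|\le\Lambda}|j|\Lambda^{-2}+\sum_{|j|>\Lambda}\Lambda j^{-2}\lesssim1 .$$
The part with $h=0$ is also bounded. Indeed, either $j\in\{-k,-l\}$, or else $k=-l$, $|j|\le\Lambda$, and each term is $O(1/\Lambda)$. So the triples off $\mathcal R$ contribute at most $C(\sum|u_k|)^2\lesssim\|U\|\|U_x\|$ to $G$.

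On $\mathcal R$, one of any two indices has modulus comparable to $N$. Hence
$$|j||u_k||u_l|\lesssim\min\{n^{-1}\|U_x\|^2,\ \|U\|\|U_x\|\}.$$
Since $|Q_{\mathbf k}|\lesssim1$ there, (5.1) follows.

It remains to estimate the omitted triples. On $\mathcal R$, the smallest index and one of the two others determine the third up to $O(1)$ choices, because the relevant eigenvalue gaps are $\gtrsim N^2$. By Cauchy–Schwarz,
$$
\sum_{\mathbf k\in\mathcal R,\ n>K}|Q_{\mathbf k}u_{k_1}u_{k_2}u_{k_3}|\lesssim\|U_x\|^2\sum_{|k|>K}\frac{|u_k|}{k^2}\lesssim K^{-3/2}\|U\|\,\|U_x\|^2.\tag{5.2}
$$

*Step 2. Lyapunov estimate.* By (3.3), (4.1) and (5.2),
$$
\Big|\frac d{dt}B(U)+\mathcal Q(U)\Big|\lesssim(|g|+\|U\|^2)\,G(U)+K^{-3/2}\|U\|\,\|U_x\|^2 .
$$
To justify this, apply $B$ to finite spectral truncations of $U$, integrate in time, and pass to the limit by dominated convergence. Adding (3.5) and using (5.1), we obtain
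$$
(V+B)'\le\Big[-c\varepsilon+C\big(\varepsilon KH_K\|U\|+H_K\|U\|^2+K^{-3/2}\|U\|\big)\Big]\mathcal D .
$$

*Step 3. Choice of $K$.* For a sufficiently small constant $c'$, put
$$r_{\varepsilon,K}=c'\min\big\{(KH_K)^{-1},\ (\varepsilon/H_K)^{1/2},\ \varepsilon K^{3/2}\big\}.$$
As long as $E\le4r_{\varepsilon,K}^2$, we have $\frac12E\le V+B\le\frac32E$ and $(V+B)'\le-\frac c2\varepsilon E$. By continuity, every solution with $E(0)<r_{\varepsilon,K}^2$ is global and satisfies (1.3), with a rate independent of $K$.

Let $r_\varepsilon$ be the supremum of these radii and that of Proposition 3.1. For each $K$, we have $\liminf_{\varepsilon\to0} r_\varepsilon/\varepsilon\ge c'K^{3/2}$, which proves (a). For almost every $L$, Lemma 4.2 gives $\sup_KH_K<\infty$. The choice $K=\varepsilon^{-1/3}$ then proves (b), with a constant depending on $L$. ∎

## 6. Proof of Theorem 1.3

In this section $\tau$ is constant and $L_0$ is interior to $J$. We use the slow variables
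$$s=\varepsilon t,\qquad v_k(s)=\varepsilon^{-1}e^{-i\lambda_kt}u_k(t),\qquad \mathcal E(s)=\varepsilon^{-2}E(t).$$

**Lemma 6.1 (Averaging).** *Let $\varepsilon_n\to0$ and $|L_n-L_0|\le\varepsilon_n^2$. Consider solutions, translated in time, with $\mathcal E^n\le C$ on $[-s_n,s_*]$, where $s_*\ge0$ and $s_n\to s_\infty\in[0,\infty]$. Then, for $0\le s'-s\le1$,*
$$
|v_k^n(s')-v_k^n(s)|\le C_k(s'-s)^{1/2},\qquad \mathcal E^n(s')\le\mathcal E^n(s)+C(s'-s)^{1/4}.\tag{6.1}
$$
*Extend $v_k^n$ by a constant to the left. Along a subsequence, $v_k^n\to v_k$ locally uniformly. On $(-s_\infty,s_*)$, the function $\sum k^2|v_k|^2$ is integrable over bounded sets, $\mathcal E^n\to\frac12\sum|v_k|^2$ in $L^1_{\rm loc}$, and*
$$
v_k'=-\Gamma_kv_k+\frac i2\sum_{\lambda_j+\lambda_l+\lambda_k=0}\Theta(j,l;k)\bar v_j\bar v_l,\qquad \Gamma_k=a_k^2(\alpha-\beta e^{-i\lambda_k\tau}).\tag{6.2}
$$
*The coefficients are those of $L_0$, each sum is finite, and $\operatorname{Re}\Gamma_k\gtrsim k^2$.*

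*Proof.* Let a hat denote division by $\varepsilon$. By (3.5), (3.2) and Young's inequality,
$$\int\big(\|\hat U_x\|^2+\hat a^2+\hat b^2\big)\,ds\le C\tag{6.3}$$
over every interval of length at most one. Together with (3.1)–(3.3) and Hölder's inequality, this gives (6.1). The Arzelà–Ascoli theorem gives the subsequence.

By (6.3), $\sum_{|k|>K}|v_k^n|^2$ is $O(K^{-2})$ in $L^1_{\rm loc}$. The scaled delay energy $\frac{|\beta|}2\int_{s-\varepsilon\tau}^s\hat a^2$ is $O(\varepsilon)$ in $L^1_{\rm loc}$. This proves the convergence of $\mathcal E^n$, and Fatou's lemma gives the integrability.

Equation (3.4) becomes
$$e^{-i\lambda_kt}\hat a-a_kv_k^n=\varepsilon\frac d{ds}\big(e^{-i\lambda_kt}\hat w_k\big)+O_k\big(\varepsilon(|\hat a|+|\hat b|+1)\big).$$
So $e^{-i\lambda_kt}\hat a\to a_kv_k$ in distributions. By translation, $\beta e^{-i\lambda_kt}\hat b\to\beta e^{-i\lambda_k\tau}a_kv_k$. This identifies the linear term of (6.2).

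In the nonlinear term of (3.3), truncating $\hat U$ to the modes $|j|\le K$ makes an error $O_k(1/K)$ in $L^1_{\rm loc}$. By (4.1), each remaining term carries a factor $e^{-i\Omega(L_n)s/\varepsilon_n}$. This factor tends weakly to $0$ if $\Omega(L_0)\ne0$. Otherwise $\Omega(L_n)=O(\varepsilon_n^2)$, and it tends locally uniformly to $1$. This proves (6.2). The sums are finite by Lemma 4.1. ∎

*Proof of Theorem 1.3.* Let $(k_1,k_2,k_3)$ be an isolated explosive triple at $L_0$. Changing the sign of one eigenfunction if necessary, assume that $\Theta_j<0$. Put
$$\varkappa_j=(\Theta_1\Theta_2\Theta_3/\Theta_j)^{1/2},\qquad z_j=-i\varkappa_jv_{k_j},\qquad I_j=|z_j|^2,\qquad I_{\max}=\max_jI_j .$$
By isolation, (6.2) splits into two closed systems. One governs the modes other than $\pm k_1,\pm k_2,\pm k_3$. The other is $z_1'=-\Gamma_{k_1}z_1+\bar z_2\bar z_3$, with its cyclic permutations. With $\Pi=z_1z_2z_3$ and $\mu_j=\operatorname{Re}\Gamma_{k_j}>0$, the latter gives
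$$
I_j'=-2\mu_jI_j+2\operatorname{Re}\Pi,\qquad \Pi'=-\Big(\sum_j\Gamma_{k_j}\Big)\Pi+I_1I_2+I_2I_3+I_3I_1.\tag{6.4}
$$

Let $R$ be a large constant, fixed in Step 2. For $\sigma\in[0,R]$, consider the solution of (1.1) with zero history and
$$u_{k_j}(0)=\overline{u_{-k_j}(0)}=i\varepsilon\sqrt\sigma/\varkappa_j,\qquad j=1,2,3,$$
all other modes being zero. Thus $z_j(0)=\sqrt\sigma$. The claims in Steps 1 and 2 are made for small $\varepsilon$, uniformly in $\sigma$ and in $|L-L_0|\le\varepsilon^2$.

*Step 1. The other modes stay small.* Let $\mathcal W=\mathcal E-\sum_j|v_{k_j}|^2\ge0$, which vanishes initially. We claim that, for a small fixed $\delta>0$, we have $\mathcal W<\delta$ as long as $I_{\max}\le2R$.

Otherwise, take counterexamples with $\varepsilon_n\to0$, and translate the first time at which $\mathcal W^n=\delta$ to $s=0$. By (6.1), $\mathcal W^n(s)\ge\delta-C|s|^{1/4}$ for $s\le0$ near $0$. In particular, $s_\infty>0$.

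Let $W$ be the part of the limit carried by the other modes, so that $\|W\|^2\le2\delta$. Test (6.2) against a finite truncation $\tilde W$ of $W$. The cubic term is the mean over $t$ of $-\langle\mathcal F(e^{tA}W),e^{tA}\tilde W\rangle$, so it is bounded by $C\|W\|\sum k^2|W_k|^2$. Integrate in $s$ and remove the truncation. For small $\delta$, the damping absorbs the cubic term, and
$$\|W(s')\|^2+c\int_s^{s'}\|W\|^2\le\|W(s)\|^2,\qquad s<s'\le0 .$$
If $s_\infty<\infty$, take $s=-s_\infty$, where $W=0$. If $s_\infty=\infty$, let $s\to-\infty$. In both cases $W\equiv0$. Hence $\mathcal W^n\to0$ in $L^1_{\rm loc}$, which contradicts the lower bound near $s=0$.

In particular, the solution exists and satisfies $E\le C\varepsilon^2$ as long as $I_{\max}\le2R$.

*Step 2. If $I_{\max}$ reaches $R$, it later exceeds $2R$.* Otherwise, take counterexamples with $\varepsilon_n\to0$. By Step 1, they are global and $\mathcal E^n$ is bounded. Translate the first time at which $I_{\max}=R$ to $s=0$, and apply Lemma 6.1 with $s_*=1$. The limit solves (6.4), with $I_{\max}\le R$ for $s\le0$, $I_{\max}(0)=R$, and $I_{\max}\le2R$ on $[0,1]$.

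If $s_\infty<\infty$, the three $I_j$ agree at $-s_\infty$. If $s_\infty=\infty$, they are bounded on $(-\infty,0]$. In either case, integrating
$$(I_l-I_j)'+2\mu_j(I_l-I_j)=2(\mu_j-\mu_l)I_l$$
gives $I_l(0)-I_j(0)\le(1-\nu)R$, where $\nu=\min\mu_j/\max\mu_j$. Thus $I_j(0)\ge\nu R$ for all $j$.

We also have $\operatorname{Re}\Pi(0)\ge0$. If $s_\infty>0$, this holds because a maximal $I_j$ has $I_j'(0)\ge0$. If $s_\infty=0$, the choice of data gives $\Pi(0)=R^{3/2}$.

Take $R$ large in terms of the $\Gamma_{k_j}$. For $s\in[0,1]$, and as long as all $I_j\ge\nu R/2$, (6.4) gives
$$\operatorname{Re}\Pi'\ge\tfrac34\nu^2R^2-CR^{3/2}\ge\tfrac12\nu^2R^2 .$$
Consequently,
$$I_j(s)\ge\nu R-CRs+\tfrac12\nu^2R^2s^2\ge\nu R-\frac{C^2}{2\nu^2}>\frac{\nu R}2,$$
with $C$ independent of $R$. These bounds therefore persist up to $s=1$. For large $R$ they give $I_j(1)>2R$, a contradiction.

*Step 3. Shooting.* Fix a small $\varepsilon$ and a length with $|L-L_0|\le\varepsilon^2$. Define two disjoint subsets of $[0,R]$:
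$$\mathcal O_+=\{\sigma:\ I_{\max}>R\text{ at some time}\},\qquad \mathcal O_-=\{\sigma:\ I_{\max}<R\text{ at all times, and }E\to0\}.$$
The set $\mathcal O_+$ is relatively open by continuous dependence, and it contains $R$ by Step 2. The set $\mathcal O_-$ contains $0$. It is also relatively open: use continuous dependence up to a time at which $E$ is very small, and Proposition 3.1 afterwards.

Since $[0,R]$ is connected, some $\sigma$ belongs to neither set. By Step 2, its solution has $I_{\max}<R$ at all times. By Step 1, it is global and $E\le C\varepsilon^2$. Its energy does not tend to zero. Proposition 3.1, applied from an arbitrary initial time, then forces $E(t)\ge c\varepsilon^2$ for every $t$. Together with Proposition 4.5, this proves the theorem. ∎

*Proof of Corollary 1.4.* The first two assertions follow from Theorems 1.2 and 1.3. For the third, let $n\ge2$ and $L_0\in\mathcal X$. By Theorem 1.3, there is $\varepsilon<1/n$ such that $\rho(L,\varepsilon)\le\varepsilon^{1-1/n}$ whenever $|L-L_0|<\varepsilon^2$. The union of these intervals over $L_0\in\mathcal X$ is open and dense. The intersection of these unions over $n$ is the required residual set. ∎

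## 7. Final comments

1. Integration by parts gives $\Theta_1+\Theta_2+\Theta_3=Q_{\mathbf k}$. Explosive triads therefore require the cubic term singled out in [4]. They cannot occur when the nonlinearity drops out of the energy balance, as it does for the scalar KdV equation with Dirichlet conditions.

2. We do not claim that the exponent $1/2$ in Theorem 1.2(b) is optimal. Improving it by this method would require control of four-wave interactions. We also do not know whether $\rho(L,\varepsilon)\to0$ for every $L$.

3. Theorem 1.3 is proved only for constant delays. This suffices to show that, for $L\in\mathcal X$, no radius valid for the whole class (1.2) can be of larger order than $\varepsilon$. A time-varying delay can couple different modes in the averaged damping, and the threshold for an individual such delay at these lengths remains open.
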